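# The Price of Never Shrinking the Sample: Tight Complexity of Hessian Free Risk Minimization via Accumulating Sample Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

Accumulating sample methods use gradients and Hessian-vector products of the empirical risk over a training set that only grows. We determine, up to logarithmic factors, how many passes over the data the best such method needs to reach statistical accuracy on smooth self-concordant losses. With $N$ samples, dimension $d$, sample Hessians of rank at most $r$, and condition number $\kappa$ at statistical accuracy, the answer is
$$\max\Big\{1,\ \min\big\{\kappa^{1/2},\ (\kappa d/N)^{1/3},\ (r\kappa^2/N)^{1/5}\big\}\Big\}.$$
The lower bound holds for all randomized methods, with unlimited memory and computation. It shows that in high dimension and with unrestricted rank, the DANCE method of Jahani et al. is optimal in its class up to logarithms. The last two terms are attained by a method that hands curvature from small samples to large ones, and they improve the known bounds polynomially. For linear predictors at accuracy $1/N$, the number of passes falls from $N^{1/2}$ to $N^{1/5}$. The main tool is a lower bound for linear systems that survives a linear number of products made before the right-hand side is known.

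## 1 Introduction

Many learning problems ask for a minimizer of an expected risk
$$L(w)=\mathbb E_z[f(w,z)],\qquad w\in\mathbb R^d. \tag{1}$$
The law of $z$ is known only through independent samples $z_1,z_2,\dots$, so algorithms work with the empirical risks
$$L_n(w)=\frac1n\sum_{i=1}^n f(w,z_i). \tag{2}$$
A training set of size $N$ determines the solution only up to its statistical accuracy $V_N$, typically $N^{-\gamma}$ with $\gamma\in[1/2,1]$. A ridge penalty of that size is harmless, so the relevant condition number is $\kappa=1/V_N$.

The accumulating sample strategy first minimizes $L_n$ for a small $n$, then enlarges the sample and continues from the last iterate. Mokhtari and Ribeiro (2017) combined it with accelerated gradient descent (Ada AGD), and Dereziński et al. (2018) with general batch optimizers. Ada Newton (Mokhtari et al., 2016) and $k$-TAN (Eisen et al., 2018) form a Hessian at every stage. DANCE (Jahani et al., 2020) instead solves the Newton systems by conjugate gradients, with a preconditioner built from a few samples. These methods distribute well because their basic operation is an average over all the data loaded so far.

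Charge $n$ units for a gradient or Hessian-vector product of $L_n$, and call $N$ units a pass. The guarantees of the methods above then amount to about $\sqrt\kappa$ or $d$ passes. Methods that step on single samples need only $O(1)$ passes (Daneshmand et al., 2016; Mokhtari and Ribeiro, 2017). The early stages of an accumulating method are very cheap, so one may hope that a better use of them closes this gap. This leads to our question: *how much of the work at the full sample size can be done in advance, at the small ones?*

**Table 1:** Passes needed to reach statistical accuracy, without logarithmic factors. Earlier bounds hold under their authors' assumptions.

| Method | Passes |
|---|---|
| Ada Newton, $k$-TAN | $d$ |
| Ada AGD, DANCE | $\kappa^{1/2}$ |
| FACT (Theorem 1) | $\max\{1,\min\{\kappa^{1/2},(\kappa d/N)^{1/3},(r\kappa^2/N)^{1/5}\}\}$ |
| Every accumulating method (Theorem 2) | at least the previous line |

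We answer this question with matching upper and lower bounds, summarized in Table 1. To our knowledge, no lower bound specific to this family of methods was known. The bounds also allow a method to inspect some samples individually, as DANCE does, and they are tight in that parameter too.

Our algorithm is assembled from known parts. These are subsampled Hessian preconditioning (Zhang and Xiao, 2015), its multiplicative analysis (Hendrikx et al., 2020), Hessian stability (Bach, 2010), and the reuse of one Hessian for many steps (Doikov et al., 2023). What is new is the choice of the sample size at which to stop learning curvature, and the proof that nothing does better.

Classical lower bounds do not give this proof, because they count all queries equally. An accumulating method can afford far more than $\sqrt\kappa$ cheap queries, and in moderate dimension it can read entire Hessians of small samples. The full-batch lower bound of Amir et al. (2021) concerns one fixed sample and nonsmooth losses.

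The closest techniques come from matrix-vector complexity. Braverman et al. (2020) showed that the unexplored part of a Wishart matrix is again Wishart, and we build on that idea. Dereziński, Epperly and Meyer (2026) proved that randomized solvers for positive definite systems need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products; see also Shamir (2026) and Chen et al. (2026). The bounds of the first two works concern the total number of products. We need $\sqrt\kappa$ products to remain necessary *after* $\Omega(d)$ earlier ones.

Section 2 defines the model, Section 3 presents the algorithm, and Section 4 states the bounds. Section 5 concludes, and the proofs are in Appendix A. The paper is theoretical and reports no experiments.

## 2 Problem Formulation

We write $\|x\|_A^2=x^TAx$ and $\ell=\log(2d)$.

**Assumption 1.** Each $f(\cdot,z)$ is convex and twice continuously differentiable. Its Hessian satisfies $\nabla^2f\preceq MI$ and has rank at most $r$, where $1\le r\le d$.

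**Assumption 2.** The risk $L$ has a minimizer $w^*$ with $\|w^*\|\le B$ and $\mathbb E\|\nabla f(w^*,z)\|^2\le\sigma^2$.

**Assumption 3.** For all $z$ and all $\|w\|\le B$,
$$e^{-\theta}\nabla^2f(0,z)\preceq\nabla^2f(w,z)\preceq e^{\theta}\nabla^2f(0,z).$$

Taking $r=d$ imposes no rank restriction, and losses of linear predictors have $r=1$. Assumption 3 follows from the smoothness and self-concordance assumed by Jahani et al. Indeed, a $\rho$-self-concordant loss satisfies
$$|D^3f[h,u,u]|\le\rho\|h\|_{\nabla^2f}\|u\|^2_{\nabla^2f}\le\rho\sqrt M\,\|h\|\,\|u\|^2_{\nabla^2f}$$
(Nesterov, 2004, Lemma 4.1.2), and integration along a segment gives $\theta=\rho\sqrt M B$. The logistic loss with features of norm at most one has $\theta=B$, and quadratics have $\theta=0$. We regard $\theta$ as a constant.

We rescale so that $M=B=1$. For a target accuracy $\varepsilon$, set
$$\kappa=1/\varepsilon,\qquad N=\sigma^2/\varepsilon^2,$$
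and assume throughout that $4\le\kappa\le N$. Thus $\varepsilon=\sigma/\sqrt N$ is the statistical accuracy of $N$ samples. The rate $V_N=N^{-\gamma}$ corresponds to $\kappa=N^\gamma$ and noise level $\sigma^2=N^{1-2\gamma}$.

**Definition 1.** An *accumulating method with $\Lambda$ inspections* is a randomized algorithm of the following form.

1. Before seeing any data, it chooses a set $\mathcal I$ of at most $\Lambda$ indices. It receives the entire functions $f(\cdot,z_i)$ for $i\in\mathcal I$.
2. At step $t$, it adaptively chooses a size $n_t\ge n_{t-1}$ and vectors $w_t,v_t$. It receives $L_{n_t}(w_t)$, $\nabla L_{n_t}(w_t)$ and $\nabla^2L_{n_t}(w_t)v_t$.
3. It outputs a point $\hat w$.

Its cost is $|\mathcal I|+\sum_tn_t$. We denote by $\mathcal T$ the least cost budget within which some such method achieves $L(\hat w)-L(w^*)\le\varepsilon$ with probability at least $3/4$ on every problem satisfying Assumptions 1–3.

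Computation and memory are free, and the supply of samples is unlimited. A method can add any regularizer by itself.

DANCE fits this definition with $\Lambda=O(\log N)$, since its analysis takes at most 100 preconditioning samples per stage. Its $\tilde O(N^{\gamma/2})$ communication rounds give cost $\tilde O(N\sqrt\kappa)$. The total complexity stated by Jahani et al. charges $O(d^2)$ for a product regardless of $n$, whereas we count the samples that the product reads.

Our bounds are expressed through
$$\Psi=\max\left\{1,\ \min\left\{\Big(\frac{\kappa}{1+\Lambda}\Big)^{1/2},\ \Big(\frac{\kappa d}{N}\Big)^{1/3},\ \Big(\frac{r\kappa^2}{N}\Big)^{1/5}\right\}\right\}. \tag{3}$$

## 3 Frozen Accumulated Curvature Method

The Frozen Accumulated CurvaTure (FACT) method doubles the sample at every stage. While the sample is small, it recovers the whole Hessian from products. At a size $m$ it freezes this matrix and uses it as the preconditioner of all later stages.

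Let $H=\nabla^2L(0)$ and $H_n=\nabla^2L_n(0)$. The matrix $H_n$ can be recovered from $\min\{d,rn\}$ products. If $rn<d$, take a $d\times rn$ Gaussian matrix $\Omega$. Almost surely $H_n^{1/2}\Omega$ has the same range as $H_n^{1/2}$, and then $H_n=H_n\Omega(\Omega^TH_n\Omega)^\dagger\Omega^TH_n$. The next lemma describes its quality as a preconditioner.

**Lemma 1** (from Theorem 1.1 in Tropp, 2012). *For $0<\mu\le1$, with probability at least $1-2de^{-n\mu/16}$,*
$$\tfrac12(H+\mu I)\preceq H_n+\mu I\preceq2(H+\mu I). \tag{4}$$
*For $\mu=1$, (4) always holds.*

This is the matrix Chernoff bound for the matrices $(H+\mu I)^{-1/2}(\nabla^2f(0,z_i)+\mu I)(H+\mu I)^{-1/2}$, which have mean $I$ and norm at most $2/\mu$.

The inner solver $\mathrm{AG}(F,\Pi,w,t)$ is accelerated gradient descent on the unit ball $\mathcal B$ in the norm $\|\cdot\|_\Pi$. It starts from $x_0=u_0=w$, with $\alpha_0=1$ and $\beta=4e^\theta$. It returns $x_t$ after iterating
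$$u_{i+1}=\arg\min_{u\in\mathcal B}\Big\{\nabla F\big((1-\alpha_i)x_i+\alpha_iu_i\big)^Tu+\tfrac{\alpha_i\beta}{2}\|u-u_i\|_\Pi^2\Big\},$$
$$x_{i+1}=(1-\alpha_i)x_i+\alpha_iu_{i+1},\qquad \alpha_{i+1}^2=(1-\alpha_{i+1})\alpha_i^2,\quad\alpha_{i+1}>0.$$

**Lemma 2** (Auslender and Teboulle, 2006; Tseng, 2010). *If $F$ is convex and $\nabla^2F\preceq\beta\Pi$ on $\mathcal B$, then $F(x_t)-F(x)\le2\beta\|w-x\|_\Pi^2/t^2$ for all $w,x\in\mathcal B$.*

> **Algorithm 1: FACT**
>
> 1. Let $m$ be the largest power of two not exceeding $\max\{1,\kappa/(2\Psi^2)\}$. Let $J$ be the least integer with $2^J\ge10^5e^{4\theta}(N+\kappa\ell)$. Set $w=0$.
> 2. For $j=0,\dots,J$:
>    - Set $n_j=2^j$, $m_j=\min\{n_j,m\}$ and $\mu_j=\min\{1,\,200\ell m/m_j^2\}$.
>    - Set $\Pi_j=I$ if $\mu_j=1$, and $\Pi_j=H_{m_j}+\mu_jI$ otherwise.
>    - Update $w\leftarrow\mathrm{AG}(L_{n_j},\Pi_j,w,\lceil23e^\theta\rceil)$.
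> 3. Output $\hat w=\mathrm{AG}(L_{n_J},\Pi_J,w,\bar t)$, where $\bar t=\lceil100e^{2\theta}\sqrt{\kappa\mu_J}\rceil$.

If $m\le\Lambda$, the matrices $H_{m_j}$ are read from inspected samples. Otherwise each is recovered from products during the stage in which $n_j=m_j$. The sample size therefore never decreases.

**Distributed Implementation.** The products that recover a Hessian do not depend on one another, so they take one broadcast and one reduction. Each accelerated step exchanges vectors of length $d$. FACT thus uses $O(J+\Psi\sqrt\ell)$ communication rounds, and it sends no matrix once the sample size exceeds $m$.

## 4 Complexity Analysis

In this section $c$ and $C$ are positive absolute constants.

**Theorem 1.** *Under Assumptions 1–3, FACT achieves $L(\hat w)-L(w^*)\le\varepsilon$ with probability at least $3/4$, at cost at most*
$$Ce^{6\theta}\,(N+\kappa\ell)\,\min\{\sqrt\kappa,\ \Psi\sqrt\ell\}.$$

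**Theorem 2.** *For all $1\le r\le d$, $\Lambda\ge0$, $\theta\ge0$ and $4\le\kappa\le N$,*
$$\mathcal T\ge cN\Psi.$$
*The hard losses are convex polynomials of degree at most two. For $r=1$ they are losses of linear predictors, of the form $\frac12(x^Tw)^2$ or $-x^Tw$.*

For constant $\theta$, the two bounds differ by $O(\ell^{3/2})$, and by $O(\ell^{1/2})$ when $N\ge\kappa\ell$. In the following corollaries $\theta$ is constant and $\Lambda=0$.

**Corollary 1.** *Let $V_N=N^{-1/2}$ and $r=d$. Up to a factor $O(\ell^{3/2})$,*
$$\mathcal T\asymp\begin{cases}N,& d\le N^{1/2},\\ N^{5/6}d^{1/3},& N^{1/2}\le d\le N^{5/4},\\ N^{5/4},& d\ge N^{5/4}.\end{cases}$$

Allowing $\Lambda=O(\log N)$ lowers $\Psi$ by at most a factor $O(\sqrt{\log N})$. Hence the $\tilde O(N^{1/4})$ passes of DANCE are optimal up to logarithms in the third range. They can be improved polynomially once $d$ is polynomially smaller than $N^{5/4}$.

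**Corollary 2.** *Let $V_N=N^{-\gamma}$, $r=1$ and $d\ge N^{(2+\gamma)/5}$. Up to a factor $O(\ell^{3/2})$, the optimal number of passes is $N^{(2\gamma-1)/5}$. It is attained by freezing the curvature at $m\asymp N^{(2+\gamma)/5}$ samples.*

The bound of Ada AGD and DANCE in this setting is $N^{\gamma/2}$.

**Corollary 3.** *If $r=d\ge N\sqrt\kappa$ and $\ell\le N/\kappa$, then $\mathcal T=\Theta(N\sqrt\kappa)$. This cost is attained by accelerated gradient descent started at the origin on one fixed sample.*

In that regime no schedule of sample sizes, and no use of the early stages, gains more than a constant factor in the worst case.

The proof of Theorem 2 separates the times at which two kinds of information arrive. The Hessian is divided among $m$ types of samples, so most of it can be probed only at a cost of order $m$ per product. The linear term is covered by Gaussian noise until the sample size is of order $N$. A method must therefore either learn much of the Hessian in advance, or solve a linear system at the full price per product. Lemma 3 in the appendix shows that nothing in between helps.

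## 5 Conclusion

We characterized the cost of the accumulating sample strategy up to logarithmic factors in the dimension, for losses with a fixed stability constant $\theta$. Polynomial savings come from the curvature that small samples reveal, and they disappear when that curvature is too expensive to read. The lower bound does not apply to methods that keep querying small batches, so it measures the price of working only with the whole accumulated set. We have not determined whether the logarithmic factors or the exponential dependence on $\theta$ in Theorem 1 are necessary.

## A Technical Proofs

### A.1 Proof of Theorem 1

**Concentration.** When $\mu_j<1$, we have $n_j\mu_j=200\ell\,2^i$ with $i=|j-\log_2m|$. Apply Lemma 1 to all pairs $(n_j,\mu_j)$ and to the pair $(n_J,200\ell/n_J)$. The total failure probability is at most $3\sum_{i\ge0}(2d)^{1-12.5\cdot2^i}<0.01$.

Assume from now on that (4) holds for all these pairs. They include every pair $(m_j,\mu_j)$, so
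$$\tfrac12(H+\mu_jI)\preceq\Pi_j\preceq2(H+\mu_jI),\qquad\nabla^2L_{n_j}\preceq4e^\theta\Pi_j\ \text{ on }\mathcal B.$$

**One call of AG.** Put $\Delta(w)=\|w-w^*\|_H^2$ and $\xi_j=\nabla L_{n_j}(w^*)$. Let $w'=\mathrm{AG}(L_{n_j},\Pi_j,w,t)$. Since $\mathcal B$ has diameter 2, Assumption 3 and Lemma 2 give
$$\tfrac12e^{-\theta}\|w'-w^*\|^2_{H_{n_j}}-2\|\xi_j\|\le L_{n_j}(w')-L_{n_j}(w^*)\le\frac{16e^\theta(\Delta(w)+4\mu_j)}{t^2}.$$
If (4) holds for $(n_j,\mu')$, then $H\preceq2H_{n_j}+\mu'I$. Hence
$$\Delta(w')\le\frac{64e^{2\theta}}{t^2}\big(\Delta(w)+4\mu_j\big)+8e^\theta\|\xi_j\|+4\mu'. \tag{5}$$

**Accuracy.** With $t\ge23e^\theta$ and $\mu'=\mu_j$, inequality (5) gives
$$\Delta(w')\le\Delta(w)/8+8e^\theta\|\xi_j\|+5\mu_j.$$
We have $\Delta(0)\le1$, $\mu_j\le4^{J-j}\mu_J$ and $8^{-J}\le1/m\le\mu_J$. After stage $J$, therefore,
$$\Delta(w)\le11\mu_J+8e^\theta X,\qquad X=\sum_{j=0}^J8^{j-J}\|\xi_j\|.$$
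Since $\mathbb E\|\xi_j\|\le\sigma/\sqrt{n_j}$, Markov's inequality gives $X\le20\sigma/\sqrt{n_J}$ with probability at least $0.9$.

Apply (5) to the last call, with $\mu'=200\ell/n_J$. Using $\sigma=\varepsilon\sqrt N$,
$$L(\hat w)-L(w^*)\le\frac{e^\theta}{2}\Delta(\hat w)\le\frac{480e^{3\theta}\mu_J}{\bar t^{\,2}}+90e^{2\theta}\varepsilon\sqrt{\frac N{n_J}}+\frac{400e^\theta\ell}{n_J}\le\varepsilon.$$

**Cost.** We have $\kappa/(4\Psi^2)\le m\le\kappa$, so $1\le\kappa\mu_J\le\min\{\kappa,800\ell\Psi^2\}$. The gradients cost at most $3n_J\bar t$, which is within the stated bound.

If $m=1$, no Hessian is formed. Otherwise $2\le m\le\kappa/(2\Psi^2)$, and by (3) one of the following holds.

- $\kappa\le(1+\Lambda)\Psi^2$. Then $m\le\Lambda$.
- $\kappa d\le N\Psi^3$. Then $md\le N\Psi$.
- $r\kappa^2\le N\Psi^5$. Then $rm^2\le N\Psi$.

When $m\le\Lambda$, the Hessians cost $m\le N$. Otherwise they cost at most $2m\min\{d,rm\}\le2N\Psi$. Since $\Psi\le\sqrt\kappa$, this is also within the stated bound. ∎

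### A.2 Linear systems with a late right-hand side

Write $\mathcal W_p(\nu,\Sigma)$ for the law of $XX^T$, where $X$ has $\nu$ independent $\mathcal N(0,\Sigma)$ columns in $\mathbb R^p$. For $\nu\ge p$, its density at $Y$ is proportional to $(\det Y)^{(\nu-p-1)/2}e^{-\operatorname{tr}(\Sigma^{-1}Y)/2}$. We use three standard facts (Muirhead, 1982, Chapter 3).

- **(F1)** $X=(XX^T)^{1/2}Q$, where $Q$ is uniform among matrices with orthonormal rows and is independent of $XX^T$.
- **(F2)** If $Y\sim\mathcal W_p(p+a,I)$ and $y\ne0$ is independent of $Y$, then $\|y\|^2/(y^TY^{-1}y)\sim\chi^2_{a+1}$.
- **(F3)** Partition such a $Y$ after its first row and column. Given $Y_{22}$, the vector $Y_{22}^{-1}Y_{21}$ is $\mathcal N(0,Y_{22}^{-1})$.

Fix integers $k,s$, and put $D=ks$ and $\nu=D+2s$. Let $W\sim\mathcal W_D(D+s,I)$. Let $Q$ be an independent uniform $D\times\nu$ matrix with orthonormal rows, and put $G=W^{1/2}Q$, so that $GG^T=W$. Given $G$, let $b=\zeta_0,\zeta_1,\zeta_2,\dots$ be independent $\mathcal N(0,W^{-1})$ vectors.

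A player may adaptively request *right products* $Gu$, *left products* $G^Tv$, and *readings* $\sum_i\alpha_i\zeta_i$ with finitely supported coefficient vectors $\alpha$. Let $e_i$ denote the coefficient vector of $\zeta_i$.

**Lemma 3.** *There are absolute constants $k_0$ and $c_0>0$ such that the following holds for $k,s\ge k_0$. Suppose a deterministic player makes at most $s-1$ readings in total, and works in two phases.*

- *In Phase I it makes at most $D/4$ products. The coefficient vectors of its readings span a space at squared distance at least $1/201$ from $e_0$.*
- *In Phase II it makes at most $k$ products.*

*Then its output $\hat x$ satisfies $\|\hat x-W^{-1}b\|_W^2\ge c_0k^2/s$ with probability at least $0.9$.*

*Proof.* **Step 1: conditioning on the readings.** Give the player the reading $b$ at the start of Phase II. Orthonormalize the coefficient vectors in the order of request, skipping dependent ones. Append further orthonormal readings at the end until there are exactly $s$, and call the results $g_1,\dots,g_s$.

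Each coefficient vector is determined by the past and is orthogonal to the earlier ones. Thus, given $G$ and the past, each $g_i$ is $\mathcal N(0,W^{-1})$. In particular, given $G$ and Phase I,
$$b\sim\mathcal N(\bar b,\vartheta^2W^{-1})\quad\text{for some }\bar b\text{ and some }\vartheta^2\ge1/201. \tag{6}$$

Let $\Phi=I+\sum_ig_ig_i^T$. The likelihood of $g=(g_1,\dots,g_s)$ is proportional to $(\det W)^{s/2}e^{-\sum_ig_i^TWg_i/2}$. Hence $W\mid g\sim\mathcal W_D(\nu,\Phi^{-1})$, and $Q$ remains uniform and independent. By (F1), given $g$, the matrix $\Gamma=\Phi^{1/2}G$ has independent standard Gaussian entries.

Given $g$, the player is a deterministic strategy that makes products with $\Gamma$, and $b$ is determined by the end of Phase I. Put
$$\tilde W=\Gamma\Gamma^T,\qquad\tilde b=\Phi^{1/2}b,\qquad\tilde x=\Phi^{-1/2}\hat x.$$
Then $\|\hat x-W^{-1}b\|_W=\|\tilde x-\tilde W^{-1}\tilde b\|_{\tilde W}$. We condition on $g$ everywhere below, except when using (6).

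**Step 2: the unexplored matrix.** Follow every left product $\Gamma^Tv$ by a free right product with the vector $\Gamma^Tv$. We call this pair, or a single right product, a *move*. Let $S$ and $U$ be the spans of the left and right arguments of $\Gamma$ so far. Then $\Gamma^TS\subseteq U$, and so $\Gamma U^\perp\subseteq S^\perp$.

Write $P_A$ for the orthogonal projection onto a subspace $A$. The answers are adaptively chosen linear functionals of a Gaussian matrix. Given them, the block $\Gamma'=P_{S^\perp}\Gamma P_{U^\perp}$ is therefore standard Gaussian. Define
$$F=(\Gamma U)^\perp,\qquad E=P_{S^\perp}F,\qquad p=D-\dim U.$$
There will be at most $D/4+2k+2$ moves, so $p\ge D/2$ throughout.

If $x\in F\cap S$, then $\Gamma^Tx\in U^\perp\cap U$. This forces $x=0$, because $\Gamma$ almost surely has full row rank. Hence $P_{S^\perp}$ is a bijection from $F$ onto $E$.

After removing the parts whose answers are already known, a nontrivial move takes one of two forms.

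- *Right move*, with a unit vector $u\in U^\perp$. The answer $\Gamma u=y$ is standard Gaussian on $S^\perp$.
- *Left move*, with a unit vector $v\in S^\perp$. Here $\Gamma'^Tv=\chi u$ with $\|u\|=1$ and $\chi^2\sim\chi^2_{p+2s}$. Then $\Gamma u=\chi v+y$, where $y$ is standard Gaussian on $S^\perp\cap v^\perp$ and independent of $\chi$.

In both cases $F$ is replaced by $F\cap(\Gamma u)^\perp$, and almost surely $\Gamma u$ is not orthogonal to $E$. By induction, $\dim F=\dim E=p$.

For $x\in F$ we have $\Gamma^Tx=\Gamma'^TP_{S^\perp}x$. In the coordinates $P_{S^\perp}x\in E$, the form $x^T\tilde Wx$ on $F$ therefore has a matrix $Y$ whose conditional law, given the answers, is $\mathcal W_p(p+2s,I)$.

Define the positive semidefinite matrix $\tilde Z$ by
$$y^T\tilde Zy=\max_{x\in F}\,\{2y^Tx-x^T\tilde Wx\}.$$
Its compression to $E$ is $Y^{-1}$. Let $c\in E$ be the vector with $\tilde b^Tx=c^TP_{S^\perp}x$ for all $x\in F$. From the end of Phase I onward, $c$ is determined by the answers. By (F2), whenever $c\neq0$,
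$$\tilde b^T\tilde Z\tilde b=c^TY^{-1}c=\|c\|^2/\chi^2_{2s+1}. \tag{7}$$

**Step 3: Phase I leaves a large error.** Consider the end of Phase I. By block inversion, (F2) and (F3), the first column of $Y^{-1}$ has squared norm at least
$$(Y^{-1})_{11}^2\,\|Y_{22}^{-1}Y_{21}\|^2=\frac{\chi^2_{p-1}}{(\chi^2_{2s+1})^2\,\chi^2_{2s+2}}.$$
We use only the marginal laws of these three variables. For large $k_0$, the ratio is at least $p/(54s^3)$ with probability at least $0.99$. The same holds for every column. By Markov's inequality it holds for at least half of the columns with probability at least $0.98$. In that case
$$\|Y^{-1}\|_{\rm F}^2\ge\frac{p^2}{108s^3}\ge\frac{k^2}{432s}.$$

Let $Z=\Phi^{1/2}\tilde Z\Phi^{1/2}$. Since $\Phi\succeq I$, we have $\|Z\|_{\rm F}\ge\|\tilde Z\|_{\rm F}\ge\|Y^{-1}\|_{\rm F}$. A change of variables gives
$$y^TZy=\max_{x\perp GU}\{2y^Tx-x^TWx\}.$$
So $0\preceq Z\preceq W^{-1}$. Moreover, $Z$ depends only on $G$ and Phase I, and not on the later readings.

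We may therefore use (6). Given $G$ and Phase I, the vector $Z^{1/2}b$ is Gaussian, and its covariance $\Sigma$ satisfies
$$\operatorname{tr}\Sigma=\vartheta^2\operatorname{tr}(ZW^{-1})\ge\|Z\|_{\rm F}^2/201.$$
Any Gaussian vector $X$ with covariance $\Sigma$ satisfies
$$\mathbb Ee^{-\lambda\|X\|^2}\le\det(I+2\lambda\Sigma)^{-1/2}\le(2\lambda\operatorname{tr}\Sigma)^{-1/2}.$$
Taking $\lambda=1/(2\delta\operatorname{tr}\Sigma)$ gives $\Pr(\|X\|^2\le\delta\operatorname{tr}\Sigma)\le\sqrt{e\delta}$. With $\delta=10^{-4}$, we conclude that with probability at least $0.96$,
$$\tilde b^T\tilde Z\tilde b=b^TZb\ge10^{-9}k^2/s\quad\text{at the end of Phase I.} \tag{8}$$

**Step 4: Phase II is slow.** Append a left product with $\tilde x$. Split every left argument $v\in S^\perp$ of Phase II as $v_1+v_2$, with $v_1\in E$ and $v_2\perp E$, and play $v_1$ first. Case (b) below shows that this move replaces $E$ by a subspace of $E$. Thus $v_2$ is still orthogonal to the new $S$ and $E$.

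Phase II now has at most $2k+2$ moves, of two kinds. Primes denote the quantities after a move.

*(a) A right move, or a left move with $v\perp E$.* Then $E'=E\cap y^\perp$ and $c'=P_{E'}c$, where $P_Ey$ is standard Gaussian on $E$. So $\|c'\|^2/\|c\|^2\sim\mathrm{Beta}(\frac{p-1}2,\frac12)$, and its reciprocal has mean $\frac{p-2}{p-3}$.

*(b) A left move with $v\in E$.* For $x\in F$, write $P_{S^\perp}x=tv+x'$ with $x'\perp v$. The new constraint on $x$ is $t=-y^Tx'/\chi$. Hence $E'=E\cap v^\perp$ and
$$c'=P_{E'}c-(v^Tc)\,y'/\chi,\qquad y'=P_{E'}y.$$
Put $\kappa_v=(v^Tc)^2/\|c\|^2\in[0,1]$ and $R=\|y'\|^2/\chi^2$. Expanding the square gives
$$\|c'\|^2/\|c\|^2=(1-\kappa_v+\kappa_vR)(1+\lambda\omega).$$
Here $\lambda\in[-1,1]$ is a function of $R$ and the past. The variable $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^{p-1}$, and is independent of $R$.

The function $\lambda\mapsto\mathbb E(1+\lambda\omega)^{-1}$ is convex and even, so it is largest at $\lambda=1$. Since $(1+\omega)/2\sim\mathrm{Beta}(\frac{p-2}2,\frac{p-2}2)$, its value there is $\frac{p-3}{p-4}$. By convexity, $(1-\kappa_v+\kappa_vR)^{-1}\le1-\kappa_v+\kappa_v/R$. Finally, $\mathbb ER^{-1}=\frac{p+2s}{p-3}\ge1$.

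For both kinds of move, then,
$$\mathbb E\Big[\frac{\|c\|^2}{\|c'\|^2}\,\Big|\,\text{past}\Big]\le\frac{p+2s}{p-4}\le1+\frac9k.$$
Over all of Phase II, the ratio of the initial to the final value of $\|c\|^2$ has mean at most $(1+9/k)^{2k+2}\le e^{20}$. It is at most $100e^{20}$ with probability at least $0.99$.

Apply (7) at the start and at the end of Phase II. For large $k_0$, each of the two $\chi^2_{2s+1}$ variables lies in $[s,3s]$ with probability at least $0.99$. Combining this with (8), with probability at least $0.93$ the final $\tilde Z$ satisfies
$$\tilde b^T\tilde Z\tilde b\ge c_0k^2/s,\qquad c_0=10^{-9}/(300e^{20}).$$

At the end $\tilde x\in S$, so $\tilde W\tilde x\in\Gamma U$ is orthogonal to $F$. Therefore
$$\|\tilde x-\tilde W^{-1}\tilde b\|^2_{\tilde W}=\max_x\{2(\tilde b-\tilde W\tilde x)^Tx-x^T\tilde Wx\}\ge\tilde b^T\tilde Z\tilde b.\qquad∎$$

### A.3 Proof of Theorem 2

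**Bounded $\Psi$.** Let $f(w,z)=2\varepsilon w_1^2-zw_1$, with $z\sim\mathcal N(\pm4\varepsilon,\sigma^2)$. Both problems satisfy the assumptions, and an $\varepsilon$-accurate output identifies the sign.

A method with budget $T$ sees only functions of the at most $2T$ samples indexed by $\mathcal I\cup\{i\le T\}$. Each sample contributes Kullback–Leibler divergence $32/N$. Pinsker's inequality then forces $T\ge N/128$. We may thus assume that $\Psi$ exceeds a large absolute constant, and so equals the minimum in (3).

**Parameters.** Let $c_1\in(0,1)$ be a small absolute constant, fixed below. Put $c_2=(c_1/10^5)^{1/2}$ and
$$k=\lfloor c_2\Psi\rfloor,\qquad s=\lceil Nk^2/\kappa\rceil,\qquad m=\lfloor c_1\kappa/k^2\rfloor,$$
$$\bar n=c_1N,\qquad q=\min\{1/2,\ \sigma^2/c_1\},\qquad h=q\bar n.$$
For large $\Psi$ we have $s\ge k\ge k_0$. Also $h=\min\{c_1N/2,\,N^2/\kappa^2\}\ge1$, because $N\ge\kappa\ge\Psi^2$.

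Let $D=ks$ and $\nu=D+2s\le2D$. The three terms of (3) give, in order,
$$m\ge\frac{c_1\kappa}{2k^2}\ge10^4(1+\Lambda),\qquad D\le\frac{2Nk^3}{\kappa}\le d,\qquad\frac\nu m\le\frac{8Nk^5}{c_1\kappa^2}\le r. \tag{9}$$

Draw $G$, $W$ and $b$ as in A.2. A standard Gaussian $D\times(D+s)$ matrix $X$ satisfies
$$\mathbb E\|X\|\le\sqrt D+\sqrt{D+s},\qquad\mathbb E\|X^\dagger\|\le\frac{e\sqrt{D+s}}{s},\qquad\mathbb E\|X^\dagger\|_{\rm F}^2=\frac D{s-1}$$
(Halko et al., 2011, Propositions 10.1 and 10.2). By Markov's inequality there is an absolute constant $C_0$ such that, with probability at least $0.99$,
$$\|W\|\le C_0D,\qquad\|W^{-1}\|\le C_0k/s,\qquad\operatorname{tr}W^{-1}\le C_0k,\qquad\|b\|^2\le C_0k. \tag{10}$$
Set
$$A=4C_0^{3/2}/c_0,\qquad a=A\varepsilon/\sqrt k,\qquad\tau=C_0^{3/2}A\varepsilon k/s.$$

**The hard problem.** The losses depend only on the first $D$ coordinates. Split the $\nu$ columns of $G$ as evenly as possible into $m$ blocks $G_1,\dots,G_m$, some of which may be empty. By (9), each block has at most $r$ columns.

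A sample is $z=(j,\eta,\zeta)$ with independent parts: $j$ is uniform on $\{1,\dots,m\}$, $\eta\sim\mathrm{Bernoulli}(q)$, and $\zeta\sim\mathcal N(0,W^{-1})$. Define
$$f(w,z)=\frac{1-\eta}{1-q}\cdot\frac{m\tau}{2}\|G_j^Tw\|^2-\frac\eta q\,a\,(b+\sqrt h\,\zeta)^Tw. \tag{11}$$
For $r=1$ this has the form stated in the theorem. The risk and its minimizer are
$$L(w)=\frac\tau2w^TWw-ab^Tw,\qquad w^*=\frac a\tau W^{-1}b.$$

Suppose (10) holds. Then $\|w^*\|\le1$. Every sample Hessian has rank at most $r$ and norm at most
$$2m\tau C_0D\le\beta_1:=2C_0^{5/2}Ac_1.$$
Exactly one term of (11) is present in each sample. Using $h\ge1$,
$$\mathbb E\|\nabla f(w^*,z)\|^2\le\beta_1\tau\|w^*\|_W^2+\frac{a^2}{q}\big(\|b\|^2+h\operatorname{tr}W^{-1}\big)\le\beta_1A\sqrt{C_0}\,\varepsilon+2A^2C_0c_1\sigma^2.$$
The condition $\kappa\le N$ says that $\varepsilon\le\sigma^2$. We can therefore fix $c_1$ so small that $\beta_1\le1$ and the last bound is at most $\sigma^2$. Assumptions 1–3 then hold, with $\theta=0$, whenever (10) does.

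**Simulation.** Consider a method with budget $T=10^{-6}c_1Nk$, stopped if it would exceed this budget. Call $(j_i,\eta_i)$ the label of sample $i$. The labels are independent of $G$ and of the vectors $\zeta_i$.

By (9), $|\mathcal I|\le m/10^4\le\min\{\bar n,\kappa\}$. By Markov's inequality, each of the following events has probability at least $0.99$.

- **(E1)** The blocks $G_{j_i}$ with $i\in\mathcal I$ or $i\le m/10^4$ contain at most $D/25$ columns in total.
- **(E2)** At most $200h$ indices with $i\in\mathcal I$ or $i\le\bar n$ have $\eta_i=1$.
- **(E3)** $\sum_{i\in\mathcal I}\eta_i+\sum_{i\le\kappa}\eta_i\le200q\kappa$.

Fix the method's coins and the labels so that all three events hold. We construct a player for Lemma 3 that runs the method.

The player first obtains the columns in (E1) by right products. It then reads $b+\sqrt h\,\zeta_i$ for each $i\in\mathcal I$ with $\eta_i=1$. This supplies the inspected losses.

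For a query of size $n$, the linear part of $L_n$ comes from the reading $\sum_{i\le n}\eta_i(b+\sqrt h\,\zeta_i)$. The player requests it only if its coefficient vector is new and nonzero. The Hessian of $L_n$ is $G\Omega_nG^T$, where $\Omega_n$ is a diagonal matrix determined by the labels. If $n\le m/10^4$, this Hessian is already known. Otherwise four products suffice to apply it to $w_t$ and $v_t$.

Phase II begins with the first query of size greater than $\bar n$, or at the output if there is no such query. We check the four hypotheses of Lemma 3.

1. *Number of readings.* By (E3), the inspections and the queries with $n\le\kappa$ need at most $200q\kappa\le200N/(c_1\kappa)$ readings. There are at most $T/\kappa\le Nk/\kappa$ other queries. The total is at most $(200/c_1+k)N/\kappa$, which is at most $s-1$ for large $k$.

2. *Phase I readings.* Their coefficient vectors lie in the span of the vectors $e_0+\sqrt h\,e_i$, over the indices counted in (E2). The vector $e_0-h^{-1/2}\sum_ie_i$, summed over the same indices, is orthogonal to this span. It has squared norm at most $201$ and inner product $1$ with $e_0$. So the span is at squared distance at least $1/201$ from $e_0$.

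3. *Phase I products.* At most $10^4T/m$ queries have size greater than $m/10^4$. By (9), $T/m\le2\cdot10^{-6}D$. The number of products is thus at most $D/25+0.08D\le D/4$.

4. *Phase II products.* The sample size never decreases, so every query of Phase II costs more than $\bar n$. The number of products is at most $4T/\bar n\le k$.

The player outputs $\hat x=(\tau/a)\hat w$, restricted to the first $D$ coordinates. By Lemma 3, with probability at least $0.9$,
$$L(\hat w)-L(w^*)=\frac{a^2}{2\tau}\|\hat x-W^{-1}b\|_W^2\ge\frac{a^2c_0k^2}{2\tau s}=2\varepsilon.$$

Now average over the labels and coins. With probability at least $0.97\cdot0.9-0.01>1/4$, the event (10) holds and the method fails. So there is a pair $(G,b)$ satisfying (10) on which the method fails with probability greater than $1/4$. Hence $\mathcal T\ge T\ge cN\Psi$. ∎

Monotonicity of the sample size was used only in item 4. The same proof therefore covers methods that backtrack, provided every size is at least half of the largest size used before it.

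### A.4 Proofs of the corollaries

Let $\Lambda=0$. For $r=d$, the third term of (3) equals
$$(\kappa^{1/2})^{2/5}\big((\kappa d/N)^{1/3}\big)^{3/5}.$$
This is a weighted geometric mean of the other two terms, so it can be dropped from the minimum. Substituting $\kappa=\sqrt N$ in Theorems 1 and 2 gives Corollary 1.

For $r=1$ and $\kappa=N^\gamma$, the third term is $N^{(2\gamma-1)/5}$, which lies between $1$ and $\sqrt\kappa$. It is at most the second term exactly when $d\ge N^{(2+\gamma)/5}$. In that case $m\asymp\kappa/\Psi^2=N^{(2+\gamma)/5}$, which gives Corollary 2.

Under the conditions of Corollary 3, $\Psi=\sqrt\kappa$, so Theorem 2 gives the lower bound. For the upper bound, run $\mathrm{AG}(L_{n_J},I,0,\lceil100e^{2\theta}\sqrt\kappa\rceil)$, where $n_J=O(N)$. Apply (5) with $\mu_j=1$, $\Delta(0)\le1$ and $\mu'=200\ell/n_J$. As in A.1, the excess risk is at most $\varepsilon$ with probability at least $3/4$, and the cost is $O(N\sqrt\kappa)$. ∎
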